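# Minimax-Optimal Fair Device Scheduling for Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** In asynchronous federated learning (FL), an edge server shares $M$ sub-channels among $N$ devices, each of which must take part in a prescribed fraction of the rounds. For this problem, Chu *et al.* stated a time-average regret bound of order $N/\tilde V+\sqrt{N\ln T/T}$ after $T$ rounds, where $\tilde V$ is a Lyapunov weight. We give a scheduler whose regret has leading order $\sqrt{vN/T}$, where $v$ is the normalized second moment of the latencies. Both the non-vanishing term and the logarithm disappear, and the comparison is with the best policy for the actual system, in which a device is unavailable while it trains. The total shortfall in participation has leading order $\sqrt{vN\ln T/T}$. These bounds hold for every feasible instance, without Slater's condition and without knowledge of the horizon or the latency statistics. We prove matching lower bounds for both leading terms. We also show that the earlier algorithm has constant regret on a three-device instance of this system.

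## I. Introduction

Asynchronous FL lets a server update its model whenever a single device reports, so slow devices do not hold up training. Chu *et al.* [1] use it to build digital twins of Internet of Things (IoT) networks. Each time a sub-channel is released, their server selects an available device and pays a weighted sum of its energy and latency. A long-term constraint requires every device to contribute enough training samples.

Their scheduler, CU-UCB, combines upper confidence bounds (UCB) with virtual queues. Its guarantee [1, Theorem 4] reads

$$R(T)\le \frac{ND_{\min}^2}{2\tilde V}+\frac{2\sqrt{6NT\ln T}+4N}{T},\tag{1}$$

where $D_{\min}$ is the required average number of samples per device and round. The first term persists as $T$ grows, and the second carries a factor $\sqrt{\ln T}$. No lower bound or finite-time participation guarantee accompanies (1).

There is also a difficulty with the benchmark. The proof of (1) follows [2], where availability is drawn independently of the scheduler, so that the learner and the optimal policy choose from the same set. In asynchronous FL, the unavailable devices are those that the scheduler itself has started. Their unknown latencies determine which selection frequencies are possible at all.

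The contributions of this paper are the following.

1. We characterize the optimal cost of the asynchronous system by a linear program. We show that a greedy rule follows any time-varying allocation of channel time with logarithmic lag, without interrupting a job.
2. We propose the airtime-credit UCB (AC-UCB) algorithm. Up to an additive term of order $\ln^2T/T$, its regret is $O(\sqrt{vN/T})$ and its participation shortfall is $O(\sqrt{vN\ln T/T})$. Given a Slater margin, it can meet all quotas in expectation with regret still of order $T^{-1/2}$.
3. We prove that both leading terms are optimal in $v$, $N$ and $T$. We also give an instance on which (1) fails against the optimum of the asynchronous system.

Section II reviews earlier work, and Section III presents the model. Section IV contains the algorithm and its guarantees. Section V works through an example, and Section VI concludes. The proofs are in the Appendix.

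## II. Related Works

We discuss fairness constraints first and busy devices second.

### A. Bandit Scheduling with Fairness Constraints

Li, Liu and Ji [2] introduced sleeping bandits with minimum selection fractions and proved a bound of the form (1) for i.i.d. availability. Related methods were applied to FL in [3] and to asynchronous FL in [4]. Liu *et al.* [5] obtained $\tilde O(\sqrt T)$ cumulative regret and eventually zero violation, given a Slater constant. Recent work on fair wireless scheduling attains $O(\sqrt{T\log T})$ cumulative regret [6]. Without Slater's condition, Yu *et al.* [7] obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation in online convex optimization, where past decisions do not restrict the action set.

### B. Learning with Busy Devices

In blocking bandits [8], an arm is unavailable for a deterministic period after each play, and regret is measured against a greedy oracle. Cayci *et al.* [9] allow random durations and a long-term constraint on a single channel. They prove $O(\sqrt{NB\log B})$ regret for a time budget $B$ under Slater's condition.

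The closest dynamics are those of Ito *et al.* [10], who run up to $M$ tasks with unknown random durations. They maximize reward over a time horizon, impose no quotas, and match their lower bound up to a logarithmic factor. To our knowledge, no earlier result gives the optimal rates for parallel jobs with participation quotas.

Our algorithm uses several known ideas. Optimistic linear programs for constrained bandits appear in [11]. The shortened confidence radius comes from MOSS [12] and its anytime version [13], and empirical variance bonuses come from [14]. Theorem 2 is a non-preemptive, continuous-time counterpart of Kuszmaul's theorem on the multi-processor cup game [15]. Its proof adapts his use of record times and skewed averages.

## III. System Model

### A. Asynchronous Training Process

There are $N$ devices and $M$ sub-channels, with $1\le M<N$. A *job* is one local update together with its upload. It occupies one device and one sub-channel and cannot be interrupted. At time $0$, an arbitrary set of $M$ devices start jobs.

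Round $t\ge1$ takes place at the $t$-th completion. The server observes the cost and latency of the completed job. It then starts a job on one device in the set $\mathcal N_A(t)$ of the $N-M+1$ devices that are not busy. Simultaneous completions are processed one at a time in a fixed order, and a device counts as busy until its completion is processed. The paper [1] specifies no distribution for $\mathcal N_A(t)$, and we take the set that its protocol generates.

Let $\Gamma_n(T)$ count the selections of device $n$ in rounds $1,\dots,T$. If the device holds $D_n$ samples, its quota is $r_n=D_{\min}/D_n$. Our upper bounds allow any vector $r\ge0$.

### B. Cost and Latency Model

We take the power control of each device as given, for example the closed-form rule of [1]. Time is measured in units of the deadline $T_{\max}$.

**Assumption 1.** The $i$-th job of device $n$ has cost $\Omega_{n,i}\in[0,1]$ and latency $L_{n,i}\in(0,1]$. These pairs are independent across jobs and devices, and identically distributed for each device. The two entries of a pair may be dependent.

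Write $\mu_n=\mathbb E\Omega_{n,1}$, $\tau_n=\mathbb EL_{n,1}$, $\omega_n=\mathbb EL_{n,1}^2$ and $v_n=\omega_n/\tau_n^2$. An instance has *parameters* $(v,\kappa)$ if

$$v_n\le v\quad\text{and}\quad 1/\tau_n\le\kappa\qquad\text{for all }n.\tag{2}$$

Note that $1\le v_n\le1/\tau_n$. One can take $v=2$ whenever no latency has a standard deviation above its mean. The server knows none of these quantities.

## IV. Problem Formulation

Let $\bar x(T)=\mathbb E\Gamma(T)/T$. A job's outcome is independent of the decision to start it, so the expected average cost is $\mu\cdot\bar x(T)$. The scheduling problem is

$$(\mathcal P0)\qquad \min\ \limsup_{T\to\infty}\mu\cdot\bar x(T)\qquad\text{s.t.}\quad \text{C1: }\liminf_{T\to\infty}\bar x_n(T)\ge r_n\quad\forall n.$$

The minimum is over all non-anticipating policies, including those that know the distributions. We denote its value by $s^*$. With $\phi(x)=\sum_n(r_n-x_n)^+$, the regret and the participation shortfall are

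$$R(T)=\mu\cdot\bar x(T)-s^*,\qquad \Phi(T)=\mathbb E\,\phi\big(\Gamma(T)/T\big).\tag{3}$$

In $\Phi$, a surplus on one device or sample path cannot offset a deficit on another.

### A. Static Optimization Problem

No device can use more than a $1/M$ share of the total channel time. This suggests the region

$$\mathcal X(\tau)=\Big\{x\ge0:\ \sum_nx_n=1,\quad Mx_n\tau_n\le\sum_ix_i\tau_i\ \ \forall n\Big\}\tag{4}$$

and the linear program

$$(\mathcal P1)\qquad\min\ \mu\cdot x\qquad\text{s.t.}\quad x\in\mathcal X(\tau),\quad x\ge r.$$

**Theorem 1.** *Under every policy, $\bar x(T)$ lies within $\ell_1$-distance $4\kappa M/T$ of $\mathcal X(\tau)$. Problem $(\mathcal P0)$ is feasible if and only if $(\mathcal P1)$ is, and their values agree.*

Proof: See Appendix A. ∎

### B. Device Selection by Airtime Credits

We give each device credit in units of channel time. At time $u$, device $n$ earns credit at rate $p_n(u)\in[0,1]$, where $\sum_np_n(u)=M$. Let $B_n(u)$ be its busy time in $[0,u]$. Its balance, and the selection in a round $t$ occurring at time $u$, are

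$$W_n(u)=\int_0^up_n(u')\,du'-B_n(u),\qquad n(t)\in\arg\max_{n\in\mathcal N_A(t)}W_n(u).\tag{5}$$

**Theorem 2.** *Under rule (5), for any piecewise constant and possibly adaptive rates, $W_n(u)\le2+4\ln N$ for all $n$ and $u$.*

Proof: See Appendix B. ∎

### C. Single-Step Optimization Problem

The rates are set in *steps* $j=1,2,\dots$, which run on their own clock while rounds continue under (5). Put $\ell_0=0$ and $\ell_j=\ln(8Nj^3)$.

When step $j$ is planned, let $k_n$ be the number of completed jobs of device $n$. Let $\hat\mu_n$ be their mean cost, $S_n$ the sum of their latencies, and $S_n'$ the sum of their squared latencies. Let $K_n$ be the largest power of two not exceeding $\min\{k_n,j\}$. Define

$$\hat\tau_n=\frac{S_n}{k_n},\qquad \hat v_n=\frac{6(S'_n+4\ell_j)}{k_n\hat\tau_n^2},\qquad \psi_n(z)=4\sqrt{\frac{\hat v_nz}{K_n}}+\frac{4\ell_j}{S_n}.$$

We use a narrow radius in the objective and a wide radius in the constraint:

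$$c_n=\psi_n\Big(\ln^+\frac{j}{NK_n}\Big),\qquad w_n=\psi_n(\ell_j).\tag{6}$$

The distinction matters because a small error in the objective costs little, whereas a small error in the constraint can exclude every good schedule. For a fixed weight $\Lambda\ge0$, the plan solves the linear program

$$(\mathcal P2)\qquad\min_{x\in\mathcal X(\hat\tau)}\ \hat\mu\cdot x-(1+2\Lambda)\,c\cdot x+\Lambda\phi(x)\qquad\text{s.t.}\quad\phi(x)\le2\,w\cdot x.$$

The weight needs no tuning. Any constant, including $\Lambda=0$, gives the optimal rates.

**Algorithm 1 (AC-UCB).** Select a device by (5) in every round. In parallel, for $j=1,2,\dots$:

1. *Probe.* Use the rates $p_n=M/N$ for a duration $16N(\ell_j-\ell_{j-1})/M$.
2. *Plan.* Let $x(j)$ solve $(\mathcal P2)$. If it is infeasible, take the probability vector with $x_n(j)\propto1/\hat\tau_n$.
3. *Credit.* Put $\theta=\frac1M\sum_nx_n(j)\hat\tau_n$. Use the rates $p_n=x_n(j)\hat\tau_n/\theta$ for a duration $\theta$.

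The rates are admissible because $x(j)\in\mathcal X(\hat\tau)$. The steps cover all time because $\ell_j\to\infty$. Inequality (14) below shows that $k_n\ge1$ at every planning time.

### D. Algorithm Analysis

Define

$$\Delta_T=\sqrt{\frac{vN}{T}}+\frac{\kappa N\ln^2T}{T}.$$

Our main result is the following.

**Theorem 3.** *There is a universal constant $C$ such that, on every feasible instance with parameters $(v,\kappa)$ and for all $T\ge2$, AC-UCB satisfies*

$$R(T)+\Lambda\Phi(T)\le C(1+\Lambda)\Delta_T,\tag{7}$$

$$\Phi(T)\le C\left(\sqrt{\frac{vN\ln T}{T}}+\frac{\kappa N\ln^2T}{T}\right).\tag{8}$$

Proof: See Appendix C. ∎

Neither bound depends on $M$ or on the distance of $r$ from infeasibility. If that distance is known to be positive, the quotas can be met at a given horizon.

**Corollary 1.** *Suppose that some $x^\circ\in\mathcal X(\tau)$ has $x_n^\circ\ge r_n+2\gamma$ for all $n$, and that $\eta=(3C+17)\Delta_T\le\gamma$. Run AC-UCB with quotas $r_n+\eta$ and $\Lambda=2/\gamma$. Then $\mathbb E\Gamma_n(T)\ge r_nT$ for all $n$, and $R(T)=O(\Delta_T/\gamma)$.*

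Proof: See Appendix D. ∎

The leading terms of Theorem 3 cannot be improved, even by a policy that knows $T$, $v$ and $\kappa$.

**Theorem 4.** *There are universal constants $c_0,C_0>0$ with the following property. Let $v\ge4$, $2\le M\le N/2$ and $\kappa\ge Mv$. For each $T\ge C_0vN$ there are positive quotas such that, among the feasible instances with parameters $(v,\kappa)$:*

*(a) Every policy has $R(T)\ge c_0\sqrt{vN/T}$ on some instance.*

*(b) Let $\beta\in(0,1/2)$, and let $T$ be sufficiently large in terms of $N,v,\beta$. Every policy with $R(T)\le T^{-\beta}$ on all these instances has, on one of them,*

$$\Phi(T)\ge\phi(\bar x(T))\ge c_0\sqrt{\beta vN\ln T/T}.$$

Proof: See Appendix E. ∎

**Remark 1.** By (a), the factor $\sqrt v$, which is absent from (1), is unavoidable. By (b), the logarithm in (8) cannot be removed even by accepting a much slower polynomial decay of the regret. We do not claim that the constants or the term $\kappa N\ln^2T/T$ are optimal.

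## V. Numerical Example

The following instance can be evaluated by hand. Let $N=3$, $M=2$, $D_n=100$ and $D_{\min}=1$. Costs and latencies are deterministic, with

$$\mu=(0.01,\ 0.5,\ 1),\qquad\tau=(1/9,\ 1/9,\ 1).$$

The point $(0.89,0.01,0.10)$ is feasible for $(\mathcal P1)$, so $s^*<0.115$. This schedule keeps the most expensive device busy, because that device holds a sub-channel while generating few rounds.

CU-UCB selects the available device minimizing $\tilde V\tilde s_n-100Q_n$. Here $\tilde s_n=\big(\mu_n-\sqrt{3\ln t/(2\Gamma_n(t-1))}\big)^+$, with $\tilde s_n=0$ before the first selection. The queue $Q_n$ starts at zero, gains $1$ per round, loses $100$ per selection, and is truncated at zero.

Take any $\tilde V\ge40000$. Once $\Gamma_3(t-1)>24\ln T$ with $t\le T$, we have $\tilde s_3\ge3/4$, while the other available device has index at most $\tilde V/2$. Selecting device 3 then requires $Q_3\ge\tilde V/400\ge100$, so each such selection removes a full $100$ units from its queue. Therefore

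$$\Gamma_3(T)\le T/100+24\ln T+1.$$

By Theorem 1, every limit point $x$ of $\bar x(T)$ satisfies $x_1\le x_2+9x_3$, which gives $x_2\ge\frac12-5x_3$. Its cost is at least $\frac14-\frac32x_3\ge0.235$. Thus CU-UCB has $\liminf_TR(T)\ge0.12$, although the right side of (1) tends to less than $10^{-4}$. On the same instance, Theorem 3 gives $R(T)\le O(T^{-1/2})$ for AC-UCB.

## VI. Conclusion

We studied fair device scheduling in asynchronous FL when availability results from the scheduler's own decisions. An optimistic plan with two confidence radii, executed through airtime credits, attains regret of leading order $\sqrt{vN/T}$ and shortfall of leading order $\sqrt{vN\ln T/T}$ on every feasible instance. Both orders are optimal. The algorithm solves one linear program per step, and we leave open whether a simple index rule can achieve the same rates.

## Appendix

Throughout, $a\lesssim b$ means that $a$ is at most a universal constant times $b$.

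### A. Proof of Theorem 1

Let $U$ be the time of round $T$, and put $y_n=\mathbb EB_n(U)/(T\tau_n)$. Since $MB_n(U)\le MU=\sum_iB_i(U)$, we have $y/\|y\|_1\in\mathcal X(\tau)$.

The jobs started on device $n$ in rounds $1,\dots,T$ have expected total latency $T\tau_n\bar x_n(T)$. These totals differ from the busy times only through the $M$ initial jobs and the $M$ jobs in progress. Hence $\|y-\bar x(T)\|_1\le2\kappa M/T$. Normalizing $y$ moves it by $|\|y\|_1-1|\le2\kappa M/T$, which proves the first claim.

Consequently, under any policy satisfying C1, every limit point of $\bar x(T)$ is feasible for $(\mathcal P1)$. So $s^*$ is at least the value of $(\mathcal P1)$. Conversely, Appendix C proves (7) and (8) with the value of $(\mathcal P1)$ in place of $s^*$, assuming only that $(\mathcal P1)$ is feasible. Thus AC-UCB satisfies C1 and attains that value. ∎

### B. Proof of Theorem 2

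The balances are continuous and sum to zero. They do not increase for busy devices and do not decrease for idle ones.

Let $h$ be the largest balance of an idle device. A round adds one device to the idle set and removes one of largest balance, so it cannot increase $h$. Between rounds, $h$ grows at rate at most $1$. When a job starts, including at time $0$, its device has balance at least $h$. That balance falls at rate at most $1$, and the job lasts at most one time unit. Hence

$$W_n\le W_{n'}+2\qquad\text{whenever $n$ is idle and $n'$ is busy.}\tag{9}$$

Order the balances as $W_{(1)}\ge\dots\ge W_{(N)}$. Some busy device has balance at most $W_{(M)}$. If a busy device has balance below $W_{(M)}$, some idle device has balance at least $W_{(M)}$. By (9), devices above $W_{(M)}+2$ are therefore busy, and devices below $W_{(M)}-2$ are idle.

Fix a time $U$. Let $H_k=\max_{u\le U}\sum_{i\le k}W_{(i)}(u)$, and let $u_k$ be the first time this maximum is attained. Then $H_k\ge0$ and $H_0=H_N=0$. We claim that, at time $u_k$,

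$$W_{(k)}\le W_{(M)}+2\quad(1\le k<M),\qquad W_{(k+1)}\ge W_{(M)}-2\quad(M\le k<N).\tag{10}$$

This is clear if $u_k=0$. Otherwise, let $\mathcal A$ consist of $k$ devices with the largest balances at $u_k$. If the first inequality fails, continuity shows that all of $\mathcal A$ is busy on an interval ending at $u_k$. If the second fails, all devices outside $\mathcal A$ are idle on such an interval. In either case, $\sum_{n\in\mathcal A}W_n$ is non-increasing there. The value $H_k$ was then reached before $u_k$, a contradiction.

Put $d_k=H_k-H_{k-1}$. For $M\le k\le N$, let $f_k=(H_k-H_{M-1})/(k-M+1)$. For $k<N$, at time $u_k$ we have $f_k\le W_{(M)}$ and $d_{k+1}\ge W_{(k+1)}$. So (10) gives $d_{k+1}\ge f_k-2$, and

$$f_{k+1}=\frac{(k-M+1)f_k+d_{k+1}}{k-M+2}\ge f_k-\frac2{k-M+2}.$$

Since $f_N\le0$, we obtain $d_M=f_M\le2\ln N$. This settles the case $M=1$.

For $1\le k<M$, let $g_k=(H_M-H_k)/(M-k)$. At time $u_k$ we have $g_k\ge W_{(M)}$ and $d_k\le W_{(k)}$, so $d_k\le g_k+2$. For $2\le k<M$, it follows that

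$$g_{k-1}=\frac{(M-k)g_k+d_k}{M-k+1}\le g_k+\frac2{M-k+1}.$$

As $g_{M-1}=d_M$, we conclude that $H_1=d_1\le2+g_1\le2+2\ln M+2\ln N$. ∎

### C. Proof of Theorem 3

Let $x^*$ solve $(\mathcal P1)$, and in this proof let $s^*$ denote $\mu\cdot x^*$. Both bounds are trivial if $vN>T/4$, because $R,\Phi\le1$. Assume therefore that $vN\le T/4$, so that $\ell_T\lesssim\ln T$. Define

$$J(x)=\mu\cdot x-s^*+\Lambda\phi(x).$$

The functions $\phi$ and $J$ are convex, with $\ell_1$-Lipschitz constants $1$ and $1+\Lambda$. The left side of (7) equals $\mathbb EJ(\Gamma(T)/T)$. Below, $K$ always ranges over $1,2,4,\dots$.

*1) Concentration.* Let $Y_i\in[0,1]$ be i.i.d. with mean $y$ and $\mathbb EY_i^2\le\omega$. For $\lambda,z>0$, with probability at least $1-2e^{-z}$,

$$\Big|\sum_{i\le k}(Y_i-y)\Big|\le\lambda\omega k+\frac z{\min\{\lambda,1\}}\qquad\text{for all }k.\tag{11}$$

Indeed, for $\lambda\le1$ we have $\mathbb Ee^{\pm\lambda(Y_i-y)}\le e^{\lambda^2\omega}$. We then apply Ville's inequality, which says that a nonnegative supermartingale starting at $1$ ever reaches $e^z$ with probability at most $e^{-z}$. The case $\lambda>1$ follows from $\lambda=1$.

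Let $e_{n,k}$ be the value of $|\hat\mu_n-\mu_n|+|\hat\tau_n/\tau_n-1|$ computed from the first $k$ jobs of device $n$. Let $Z_{n,K}$ be the least $z\ge0$ such that

$$e_{n,k}\le4\sqrt{\frac{v_nz}{K}}+\frac{2z}{k\tau_n}\qquad\text{for all }k\ge K.\tag{12}$$

Apply (11) with $\lambda=\sqrt{z/(\omega K)}$, taking $\omega=1$ for costs and $\omega=\omega_n$ for latencies. This gives $\mathbb P(Z_{n,K}>z)\le4e^{-z}$. Integrating the tail,

$$\mathbb E\sqrt{(Z_{n,K}-z)^+}\le4e^{-z}\qquad(z\ge0).\tag{13}$$

Call step $j$ *good* if $Z_{n,K}\le\ell_j$ for all $n$ and all $K\le j$, and if, for all $n$ and $k$,

$$\Big|\sum_{i\le k}L_{n,i}-k\tau_n\Big|\le\frac{k\tau_n}4+4\ell_j,\qquad\Big|\sum_{i\le k}L_{n,i}^2-k\omega_n\Big|\le\frac{k\omega_n}4+4\ell_j.$$

By (11) with $\lambda=1/4$ and a union bound, step $j$ is bad with probability at most $(4Nj+4N)e^{-\ell_j}\le j^{-2}$. The expected number of bad steps is thus below $2$.

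*2) Estimates at a good step.* When step $j$ is planned, device $n$ has earned credit $16\ell_j+\sum_{i<j}x_n(i)\hat\tau_n(i)$, where $\hat\tau_n(i)$ is the estimate used in step $i$. Its busy time is at most $S_n+1$. Since $3+4\ln N\le4\ell_j$, Theorem 2 yields, at every step,

$$S_n\ge12\ell_j+\sum_{i<j}x_n(i)\hat\tau_n(i).\tag{14}$$

At a good step we therefore have $|S_n-k_n\tau_n|\le k_n\tau_n/4+S_n/3$. Together with the bound on squared latencies, this gives

$$\frac{\tau_n}2\le\hat\tau_n\le2\tau_n,\qquad v_n\le\hat v_n\le30v_n+\frac{192\ell_j}{k_n\tau_n^2}.\tag{15}$$

Write $e_n=e_{n,k_n}$. From (12) and (15), at a good step,

$$e_n\le4\sqrt{\frac{v_nZ_{n,K_n}}{K_n}}+\frac{4\ell_j}{S_n}\le\psi_n(Z_{n,K_n})\le w_n,\tag{16}$$

$$\psi_n(z)\lesssim\sqrt{\frac{vz}{K_n}}+\frac{\kappa\ell_j}{K_n}\qquad(0\le z\le\ell_j).\tag{17}$$

*3) Comparison with the optimum.* At a good step, let $\tilde x$ be the probability vector with $\tilde x_n\propto x_n^*\tau_n/\hat\tau_n$. Then $\tilde x\in\mathcal X(\hat\tau)$, and $\tilde x\le4x^*$ by (15).

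Put $\xi=\sum_n\tilde x_n|\hat\tau_n/\tau_n-1|$. The vector $(\tilde x_n\hat\tau_n/\tau_n)_n$ is at distance $\xi$ from $\tilde x$, and normalizing it gives $x^*$. So $\|\tilde x-x^*\|_1\le2\xi$. As both are probability vectors and $\mu\in[0,1]^N$, it follows that

$$\mu\cdot\tilde x\le s^*+\xi,\qquad\phi(\tilde x)\le2\xi\le2\,w\cdot\tilde x.$$

Thus $\tilde x$ is feasible for $(\mathcal P2)$, with objective at most $s^*+(1+2\Lambda)(e-c)\cdot\tilde x$. The optimality and feasibility of $x(j)$ now give

$$\frac{J(x(j))}{1+2\Lambda}\le(e+c)\cdot x(j)+4\sum_nx_n^*(e_n-c_n)^+,\qquad\phi(x(j))\le2\,w\cdot x(j).\tag{18}$$

By (16) and $\hat v_n\ge v_n$, at a good step,

$$(e_n-c_n)^+\le4\sum_K\sqrt{\frac vK\Big(Z_{n,K}-\ln^+\frac j{NK}\Big)^+}.$$

By (13), the expectation of the right side is at most

$$16\sqrt v\sum_KK^{-1/2}\min\{1,NK/j\}\lesssim\sqrt{vN/j}.$$

Since $x^*$ is deterministic, the sum involving $x^*$ in (18) contributes $O(\sqrt{vNT})$ in expectation over the good steps $j\le T$.

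*4) Summing the radii.* Let $A_{n,K}$ be the sum of $x_n(j)$ over the good steps $j\le T$ at which $K_n=K$. Clearly $\sum_{n,K}A_{n,K}\le T$, and $A_{n,K}=0$ for $K>T$.

We claim that $A_{n,K}\le9K$. Let $j$ be the last step counted in $A_{n,K}$. If $j<2K$, the claim is immediate. Otherwise $k_n<2K$ at step $j$, and (14) and (15) give

$$\tfrac12\tau_n(A_{n,K}-1)\le S_n\le4K\tau_n,$$

which proves the claim.

Put $m=T/N$. Then

$$\sum_{n,K}\frac{A_{n,K}}K\lesssim N\ln T,$$

$$\sum_{n,K}A_{n,K}\frac{1+\sqrt{\ln^+(m/K)}}{\sqrt K}\le\frac T{\sqrt m}+9N\sum_{K\le m}\sqrt K\Big(1+\sqrt{\ln(m/K)}\Big)\lesssim\sqrt{NT}.$$

Using $\sqrt{Z/K}\le m^{-1/2}+\sqrt{(Z-K/m)^+/K}$ and (13), we also have

$$\mathbb E\sum_{n,K}A_{n,K}\sqrt{\frac{Z_{n,K}}K}\le\frac T{\sqrt m}+36N\sum_K\sqrt K\,e^{-K/m}\lesssim\sqrt{NT}.$$

Combining these three bounds with (16) and (17),

$$\mathbb E\sum_{\text{good }j\le T}(e+c)\cdot x(j)\lesssim T\Delta_T,\qquad\sum_{\text{good }j\le T}w\cdot x(j)\lesssim\sqrt{vNT\ln T}+\kappa N\ln^2T.\tag{19}$$

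Let $X=\sum_{j\le T}x(j)$. At a bad step, $J\le1+\Lambda$ and $\phi\le1$. By convexity, (18) and (19), the quantities $\mathbb EJ(X/T)$ and $\mathbb E\phi(X/T)$ obey the bounds in (7) and (8), respectively.

*5) From steps to rounds.* By the Lipschitz property, it remains to show that $\mathbb E\|\Gamma(T)-X\|_1\lesssim T\Delta_T$.

Let $k_n$, $S_n$ and $W_n$ now refer to the end of step $T$, and write $k=(k_n)_n$. We have

$$\Big|S_n-\sum_{j\le T}x_n(j)\hat\tau_n(j)\Big|\le16\ell_T+|W_n|+1.$$

The balances sum to zero, so Theorem 2 gives $\sum_n|W_n|\le2N(2+4\ln N)$. The error $|\hat\tau_n(j)/\tau_n-1|$ is at most $e_n$ at a good step and at most $\kappa$ at any step. Hence, by (19),

$$\mathbb E\sum_n|S_n/\tau_n-X_n|\lesssim T\Delta_T.\tag{20}$$

Let $\rho=\sqrt{vN/T}\le1/2$. Inequality (11) with $\lambda=\rho\tau_n/\omega_n$ holds for all sample sizes at once. It provides variables $Z_n'\ge0$ with $\mathbb EZ'_n\le2$ such that

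$$|S_n/\tau_n-k_n|\le\rho k_n+(v/\rho+\kappa)Z_n'.$$

Since $\|k\|_1\le T+\|k-X\|_1$, summing over $n$ gives

$$(1-\rho)\|k-X\|_1\le\sum_n|S_n/\tau_n-X_n|+\rho T+(v/\rho+\kappa)\sum_nZ'_n.$$

With (20), this yields $\mathbb E\|k-X\|_1\lesssim T\Delta_T$.

Exactly $T'=\|k\|_1$ rounds have occurred by the end of step $T$, and $|\Gamma_n(T')-k_n|\le1$ for each $n$. The selection counts are non-decreasing, so $\|\Gamma(T)-\Gamma(T')\|_1=|T-T'|\le\|k-X\|_1$. Therefore

$$\|\Gamma(T)-X\|_1\le2\|k-X\|_1+N,$$

and taking expectations completes the proof. ∎

### D. Proof of Corollary 1

Use primes for quantities defined with the quotas $r_n+\eta$, and note that $\gamma\le1$. Mixing $x^*$ with weight $\eta/(2\gamma)$ on $x^\circ$ shows that these quotas are feasible, with optimal value $s'\le s^*+\eta/(2\gamma)$.

Any $x\in\mathcal X(\tau)$ meets the new quotas after mixing with weight $\phi'(x)/(\phi'(x)+\gamma)$ on $x^\circ$. Hence $\mu\cdot x\ge s'-\phi'(x)/\gamma$. Theorem 1 and Jensen's inequality then give

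$$R'(T)\ge-\frac{\Phi'(T)}\gamma-\frac{8\kappa M}{\gamma T}.$$

By (7), $R'(T)+2\Phi'(T)/\gamma\le3C\Delta_T/\gamma$. Together these imply $\Phi'(T)\le3C\Delta_T+8\kappa M/T\le\eta$, so $\bar x_n(T)\ge r_n$ for every $n$. Finally, $R(T)=R'(T)+s'-s^*\lesssim\Delta_T/\gamma$. ∎

### E. Proof of Theorem 4

*1) Instances.* Let $b=M-1$, $\sigma=2/(vb)$ and $\delta=(v+M)/T$, and let $\epsilon\in(0,1/2]$. Designate $b$ *core* devices, each with deterministic latency $b\sigma$ and cost $0$.

Every other device has a deterministic cost and latency $Y/b$, where $Y\in\{1/(2v),1\}$. It is *slow* if $\mathbb EY=2/v$ and *fast* if $\mathbb EY=2(1-\epsilon)/v$. Its mean latency is accordingly $\sigma$ or $(1-\epsilon)\sigma$. Since $\mathbb EY^2\le\mathbb EY$ and $\mathbb EY\ge1/v$, condition (2) holds.

Set $r_n=(1-1/T)/(2b)$ for core devices and $r_n=1/(2NT)$ for the rest. If device $n$ is slow, let $x^{(n)}$ put mass $1/2$ on it and $1/(2b)$ on each core device. This vector lies in $\mathcal X(\tau)$. So does the probability vector proportional to $(1/\tau_i)_i$, which gives every non-core device at least $1/(2N)$. Mixing the two with weights $1-1/T$ and $1/T$ shows that the instance is feasible and

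$$s^*\le\mu\cdot x^{(n)}+1/T.\tag{21}$$

*2) A capacity inequality.* Let $x_{\rm c}$ and $x_{\rm f}$ be the total mass of $\bar x(T)$ on core and fast devices, and let $U$ be the time of round $T$. Each core device starts at most $U/(b\sigma)+1$ jobs, so $Tx_{\rm c}\le\mathbb EU/\sigma+b$.

Some non-core device is busy at every moment, and the initial non-core jobs end by time $1/b$. Thus $\mathbb EU\le1/b+T\sigma(1-x_{\rm c}-\epsilon x_{\rm f})$. Combining the two bounds,

$$x_{\rm c}\le\frac12-\frac{\epsilon x_{\rm f}}2+\delta.\tag{22}$$

*3) An information inequality.* Choose $N'$ non-core devices as *candidates*. In instance $I_0$, all candidates are fast. Instance $I_n$ differs only in that candidate $n$ is slow.

The Kullback–Leibler (KL) divergence of a fast job from a slow job is at most their $\chi^2$-divergence, which is

$$\frac{(2\epsilon/v)^2}{\frac3{2v}\left(1-\frac2v\right)}\le\frac{6\epsilon^2}v.$$

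Let $P_n$ be the law under $I_n$ of the devices and outcomes of all jobs started by round $T$, listed in starting order. This record determines everything the policy has observed, and it contains $T+M\le2T$ jobs. By the chain rule [16, Lemma 15.1], $\mathrm{KL}(P_0\|P_n)$ is the per-job divergence times the expected number of jobs of device $n$ under $P_0$. Hence

$$\sum_{\text{candidates }n}\mathrm{KL}(P_0\|P_n)\le12\epsilon^2T/v.\tag{23}$$

*4) Part (a).* Let all $N'=N-M+1\ge3$ non-core devices be candidates, each with cost $1$. Here $I_0$ serves only as a reference measure. Put $\epsilon=\frac1{100}\sqrt{vN'/T}$. Pinsker's inequality, concavity and (23) give

$$\frac1{N'}\sum_n\mathbb E_{P_n}\frac{\Gamma_n(T)}T\le\frac1{N'}+\sqrt{\frac{6\epsilon^2T}{vN'}}\le\frac38.$$

So some instance $I_n$ has $\bar x_n(T)\le3/8$. On that instance, (22) gives $x_{\rm f}=1-x_{\rm c}-\bar x_n(T)\ge1/8-\delta$. By (21) and (22),

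$$R(T)\ge1-x_{\rm c}-\frac12-\frac1T\ge\frac\epsilon{16}-3\delta.$$

Since $\delta\le vN/T$ and $N'\ge N/2$, this is at least $\epsilon/32$ when $C_0$ is large enough.

*5) Part (b).* Make one non-core device a slow *reserve* with cost $1$. The remaining $N'=N-M$ are candidates with cost $0$. All instances, including $I_0$, are now feasible. Put

$$\epsilon^2=\frac{\beta vN'\ln T}{192\,T}.$$

For large $T$, we have $\epsilon\le1/2$ and $\delta\le\epsilon/128$.

Let $E$ be the event that the reserve is selected in at least $T/4$ of the first $T$ rounds. On $I_n$ with $n\ne0$, (21) gives $s^*\le1/T$. The regret hypothesis and Markov's inequality then imply $P_n(E)\le8T^{-\beta}$.

Suppose that $\phi(\bar x(T))\le\epsilon/64$ on $I_0$. The core quotas and (22) give $\phi(\bar x(T))\ge\epsilon x_{\rm f}/2-2\delta$, so $x_{\rm f}\le1/16$. The reserve then has expected share $1-x_{\rm c}-x_{\rm f}\ge3/8$, which forces $P_0(E)\ge1/8$. By data processing, for every candidate $n$,

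$$\mathrm{KL}(P_0\|P_n)\ge P_0(E)\ln\frac1{P_n(E)}-\ln2\ge\frac\beta8\ln T-1.$$

But (23) provides a candidate with $\mathrm{KL}(P_0\|P_n)\le\frac\beta{16}\ln T$, a contradiction for large $T$. Hence $\phi(\bar x(T))>\epsilon/64$ on $I_0$. Jensen's inequality gives $\Phi(T)\ge\phi(\bar x(T))$. ∎
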